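# A SHORT PROOF OF VARIANCE REDUCTION FOR TWO ANTITHETIC GIBBS SAMPLERS

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

**SUMMARY**

The main theorem of Frigessi, Gåsemyr & Rue (1999) compares two antithetically coupled Gibbs samplers of length $T$ with one sampler of length $2T$. It states that the pair gives no larger variance if the target $\pi$ is attractive, the function averaged is non-decreasing with finite variance, and the chains start independently from $\pi$. We give a short proof based on Chebyshev's inequality for monotone functions of one variable. It needs no theory of associated random variables, no FKG inequality and no convergence to equilibrium. The proof covers every $T$ for the random scan, and every $T$ for the raster scan observed once per sweep. For a raster scan of $n$ sites observed after every update, it covers $T\equiv 0,1 \pmod n$. We show that the original statement is false for each remaining $T$, and we bound the possible excess variance.

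KEYWORDS: Antithetic variates; Attractive models; Chebyshev's inequality; Gibbs sampler; Raster scan.

## 1 INTRODUCTION

A Gibbs sampler estimates the mean of a function $f$ under a distribution $\pi$ by averaging $f$ along a trajectory $\boldsymbol X^1,\boldsymbol X^2,\dots$. Frigessi, Gåsemyr & Rue (1999), hereafter FGR, add a second trajectory $\boldsymbol Y^t$, driven by the reflections $1-U^t$ of the uniform numbers that drive the first. A budget of $2T$ updates then buys either of the estimators

$$\hat f=\frac1{2T}\sum_{t=1}^{2T}f(\boldsymbol X^t),\qquad \hat{\hat f}=\frac1{2T}\sum_{t=1}^{T}\big(f(\boldsymbol X^t)+f(\boldsymbol Y^t)\big). \tag{1}$$

For attractive $\pi$, non-decreasing $f$ and independent stationary starting points, their Theorem 1 asserts that

$$\mathrm{Var}(\hat{\hat f})\le \mathrm{Var}(\hat f). \tag{2}$$

Two signs lie behind (2): covariances between the chains are non-positive, and covariances within a chain are non-negative. FGR derive both from the calculus of associated random variables (Esary, Proschan & Walkup, 1967). To start their induction they need $\pi$ itself to be associated, which is an inequality of the type of Fortuin, Kasteleyn & Ginibre (1971). They obtain it by passing from attractivity to conditional monotonicity in sequence and then citing Barlow & Proschan (1975).

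The shortest later treatment we know is Theorem 1 of Craiu & Meng (2005). It obtains the first sign from the closure properties of negative association (Joag-Dev & Proschan, 1983), which suffices for a comparison with two independent short chains. For the comparison with one long chain, the second sign is used as well. Craiu & Meng remark that it follows from positive association, but for a chain started from $\pi$ this again requires that $\pi$ be associated.

The present proof removes that requirement. We take the updates performed between two given times and repeat them indefinitely. Chebyshev's inequality shows that the autocovariances of the resulting stationary chain are non-increasing in the lag. Such a sequence has no negative term, since a long sum would otherwise have negative variance. The same inequality also gives the sign between the chains.

Section 2 fixes the notation, and Section 3 states the variance comparison. In Section 4 we show that the raster scan statement of FGR needs a restriction on $T$, and that ours is exactly the right one. Section 5 relates the ingredients to earlier work. The proofs are in the Appendix. Our references to statements of FGR are to the 1999 preprint.

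## 2 THE COUPLED CHAINS

Let $\Omega=S^n$, where $S$ is $\mathbb R$ or a countable subset of it, and order $\Omega$ componentwise. All functions are taken to be measurable, and $\pi(g)$ denotes the mean of $g$ under $\pi$. Write $F_i(z\mid\boldsymbol x_{-i})$ for the conditional distribution function of component $i$ given the others.

For $0<u<1$, let $\boldsymbol\Phi(\boldsymbol x,i,u)$ be the vector $\boldsymbol x$ with $x_i$ replaced by the quantile

$$\inf\{z: F_i(z\mid \boldsymbol x_{-i})\ge u\}. \tag{3}$$

For countable $S$ we discard a null set of values of $u$, if necessary, so that all quantiles lie in $S$. The two chains are

$$\boldsymbol X^{t+1}=\boldsymbol\Phi(\boldsymbol X^t,I^t,U^t),\qquad \boldsymbol Y^{t+1}=\boldsymbol\Phi(\boldsymbol Y^t,I^t,1-U^t),\qquad t\ge0, \tag{4}$$

with $U^0,U^1,\dots$ independent and uniform on $(0,1)$. In the *random scan* the $I^t$ are independent and uniform on $\{1,\dots,n\}$. In the *raster scan* $I^t$ is the element of $\{1,\dots,n\}$ congruent to $t$ modulo $n$. The sequence of sites, the sequence of uniforms and the initial pair are mutually independent.

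An update of site $i$ has transition operator

$$P_ig(\boldsymbol x)=\int_0^1 g(\boldsymbol\Phi(\boldsymbol x,i,u))\,du=\mathrm E_\pi(g\mid \boldsymbol x_{-i}).$$

Since $P_i$ is a conditional expectation, it preserves $\pi$ and satisfies $\pi(g\,P_ih)=\pi(P_ig\,P_ih)$.

## 3 THE VARIANCE COMPARISON FOR ATTRACTIVE TARGETS

DEFINITION 1 *The target $\pi$ is attractive if $F_i(z\mid\boldsymbol x_{-i})$ is non-increasing in $\boldsymbol x_{-i}$ for every $i$ and $z$.*

For such a target, the set in (3) shrinks as $\boldsymbol x$ or $u$ grows. Thus $\boldsymbol\Phi(\boldsymbol x,i,u)$ is non-decreasing in $\boldsymbol x$ and in $u$. We make no other use of attractivity.

THEOREM 1 *Let $\pi$ be attractive and let $f$ be non-decreasing with $\sigma^2=\mathrm{Var}_\pi(f)<\infty$. Start the chains (4) from independent $\boldsymbol X^0,\boldsymbol Y^0\sim\pi$, and let $T\ge1$.*

*(a) For the random scan, (2) holds.*

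*(b) For the raster scan, let $r\in\{0,\dots,n-1\}$ be the remainder of $T$ modulo $n$. Then*

$$\mathrm{Var}(\hat{\hat f})\le\mathrm{Var}(\hat f)+\frac{r(r-1)\sigma^2}{4T^2}. \tag{5}$$

*In particular, (2) holds if $r$ is $0$ or $1$.*

*(c) For the raster scan observed once per sweep, that is, with $\boldsymbol X^{nt},\boldsymbol Y^{nt}$ in place of $\boldsymbol X^t,\boldsymbol Y^t$ in (1), inequality (2) holds.*

## 4 RASTER SCANS WITH AN INCOMPLETE SWEEP

FGR state (2) for every $T$ in case (b) too. Their variance formulae treat $\mathrm{Cov}(f(\boldsymbol X^s),f(\boldsymbol X^t))$ as a function of $t-s$. Under a raster scan it also depends on the position of $s$ within the sweep, and this can reverse the inequality.

For example, let $n=4$ and $T=2$, let the components be independent Bernoulli variables with mean $1/3$, and take $f(\boldsymbol x)=x_2x_3$. The first four updates are at sites $4,1,2,3$. Hence $f(\boldsymbol X^1),\dots,f(\boldsymbol X^4)$ have the form $\xi\eta,\ \xi\eta,\ \xi'\eta,\ \xi'\eta'$, with four independent Bernoulli variables. Each product has variance $8/81$, and two products sharing exactly one factor have covariance $2/81$. Also, $\hat{\hat f}=(f(\boldsymbol X^0)+f(\boldsymbol Y^0))/2$. Therefore

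$$\mathrm{Var}(\hat f)=\frac{6\cdot8+6\cdot2}{16\cdot81}=\frac{15}{324}<\frac{16}{324}=\mathrm{Var}(\hat{\hat f}).$$

Such a reversal is possible whenever the last term of (5) is present.

THEOREM 2 *Suppose that the remainder $r$ of $T$ modulo $n$ satisfies $2\le r\le n-1$. Let $\pi$ be the law of $n$ independent Bernoulli variables with mean $p$, and let $f(\boldsymbol x)=x_rx_{r+1}$. For all sufficiently small $p>0$, the raster scan started from independent $\boldsymbol X^0,\boldsymbol Y^0\sim\pi$ gives $\mathrm{Var}(\hat{\hat f})>\mathrm{Var}(\hat f)$.*

These targets are attractive and strictly positive, and $f$ is non-constant and non-decreasing, so all the hypotheses of FGR hold. Theorem 1 thus proves their assertion for every choice of scan, $n$ and $T$ for which it is true.

## 5 CONCLUSIONS

The variance comparison can be proved without first establishing that $\pi$ is associated. The tools that replace this step are familiar. Our treatment of the covariances between the chains is the antithetic principle of Hammersley & Morton (1956), applied one uniform at a time in the manner of Harris (1960). It is the elementary core of the corresponding arguments of FGR and Craiu & Meng (2005).

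Inequality (8) below is known for finite monotone spin systems. In the language of Fill & Kahn (2013, Section 8), it compares a single-site update with the identity, and it is closely related to the censoring inequality of Peres & Winkler (2013). For the random scan, Liu, Wong & Kong (1995) show that autocovariances are non-negative without any monotonicity assumption.

Holley (1974) and Harris (1977) obtain correlation inequalities for an equilibrium distribution by letting a monotone dynamics converge to it. Our simplification is to combine (8) with the standard observation that many variables of equal variance cannot all have covariances below a fixed negative number. This gives the one sign that is needed, for any sequence of sites, whether or not the chain converges.

## A PROOFS

### A.1 Proof of Theorem 1

Chebyshev's inequality states that bounded non-decreasing functions $a,b$ on $(0,1)$ satisfy

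$$\int_0^1 a(u)b(1-u)\,du\ \le\ \int_0^1 a(u)\,du\int_0^1 b(u)\,du\ \le\ \int_0^1 a(u)b(u)\,du. \tag{6}$$

For the right half, integrate $(a(u)-a(v))(b(u)-b(v))\ge0$ over $u$ and $v$. For the left half, apply the right half to $a(u)$ and $-b(1-u)$.

Put $\beta(s,t)=\mathrm{Cov}(f(\boldsymbol X^s),f(\boldsymbol Y^t))$ and $\gamma(s,t)=\mathrm{Cov}(f(\boldsymbol X^s),f(\boldsymbol X^t))$.

LEMMA 1 *Under the hypotheses of Theorem 1, and for either scan, $\beta(s,t)\le0\le\gamma(s,t)$ for all $s,t\ge0$.*

PROOF OF LEMMA 1 Let $\mathcal M$ be the class of bounded non-decreasing functions on $\Omega$. Each $P_i$ maps $\mathcal M$ into itself, because $\boldsymbol\Phi$ is non-decreasing in $\boldsymbol x$.

Every $\boldsymbol X^t$ and $\boldsymbol Y^t$ has law $\pi$, and the truncations of $f$ converge to $f$ in $L^2(\pi)$. We may therefore assume that $f\in\mathcal M$ and, after centering, that $\pi(f)=0$. The covariances are now expectations of products, so it suffices to find their signs for an arbitrary fixed sequence of sites and then average over the scan.

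The two chains play symmetric roles, so take $s\le t$. Let $K=P_{I^s}\cdots P_{I^{t-1}}$ be the transition operator of either chain from time $s$ to time $t$. It preserves $\pi$ and $\mathcal M$.

*Between the chains.* Let $g,h\in\mathcal M$. Condition on $(\boldsymbol X^k,\boldsymbol Y^k)$ and integrate over $U^k$. The left half of (6) gives

$$\mathrm E\big[g(\boldsymbol X^{k+1})\,h(\boldsymbol Y^{k+1})\big]\le \mathrm E\big[(P_{I^k}g)(\boldsymbol X^{k})\,(P_{I^k}h)(\boldsymbol Y^{k})\big]. \tag{7}$$

The functions on the right are again in $\mathcal M$ and have the same $\pi$-means as $g$ and $h$. Iterating (7) down to time $0$, where the chains are independent, we obtain

$$\beta(s,t)=\mathrm E\big[f(\boldsymbol X^s)\,(Kf)(\boldsymbol Y^s)\big]\le\pi(f)\,\pi(Kf)=0.$$

*Within a chain.* For $h\in\mathcal M$, the right half of (6) gives $P_if\,P_ih\le P_i(fh)$. Hence

$$\pi(f\,P_ih)=\pi(P_if\,P_ih)\le\pi(fh). \tag{8}$$

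Removing the factors of $K$ one at a time from the left, we get $\pi(f\,Kh)\le\pi(fh)$. Taking $h=K^mf$ shows that the sequence $c_m=\pi(f\,K^mf)$ is non-increasing. If $\boldsymbol W^1,\boldsymbol W^2,\dots$ is a Markov chain with transition operator $K$ started from $\pi$, then

$$0\le\mathrm{Var}\Big(\sum_{j=1}^N f(\boldsymbol W^j)\Big)=\sum_{j,k=1}^N c_{|j-k|}\le Nc_0+N(N-1)c_1 .$$

Since $N$ is arbitrary, $\gamma(s,t)=c_1\ge0$. ■

PROOF OF THEOREM 1 For a set $A$ of pairs of times, let $\Gamma(A)$ be the sum of $\gamma$ over $A$. Put $Q=\{1,\dots,T\}^2$ and $R=\{1,\dots,2T\}^2$. The two chains have the same law, so

$$4T^2\,\mathrm{Var}(\hat f)=\Gamma(R),\qquad 4T^2\,\mathrm{Var}(\hat{\hat f})=2\Gamma(Q)+2\sum_{(s,t)\in Q}\beta(s,t)\le2\Gamma(Q). \tag{9}$$

For the random scan, $\gamma$ is unchanged when both times are shifted by $T$. Thus $R$ contains two disjoint squares with sum $\Gamma(Q)$, and its other entries are non-negative. This proves (a). The same argument applied to $\gamma(ns,nt)$ and $\beta(ns,nt)$ proves (c).

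For (b), shift instead by $T-r$, which is a multiple of $n$. This gives a square $Q'\subset R$ with $\Gamma(Q')=\Gamma(Q)$. The intersection $Q\cap Q'$ has $r^2$ entries, each at most $\sigma^2$. The union $Q\cup Q'$ omits the last $r$ diagonal entries of $R$, each equal to $\sigma^2$. Hence

$$2\Gamma(Q)=\Gamma(Q\cup Q')+\Gamma(Q\cap Q')\le\Gamma(R)-r\sigma^2+r^2\sigma^2,$$

and (5) follows from (9). ■

### A.2 Proof of Theorem 2

Write $T=qn+r$. Divide the positive integers into intervals by cutting between $t$ and $t+1$ whenever $I^t\in\{r,r+1\}$.

If $s$ and $t$ lie in the same interval, then $f(\boldsymbol X^s)=f(\boldsymbol X^t)$ and $\gamma(s,t)=p^2-p^4$. Otherwise at least one factor of $f$ has been redrawn independently, and $\gamma(s,t)$ is $p^3-p^4$ or $0$. Moreover $-p^4\le\beta(s,t)\le0$, by Lemma 1 and because $f$ is non-negative with mean $p^2$.

The times $1,\dots,T$ split into an interval of length $r$, followed by $q$ pairs of intervals of lengths $1$ and $n-1$. There is a cut after $T$. The times $T+1,\dots,2T$ split into $q$ such pairs, followed by intervals of lengths $1$ and $r-1$.

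An interval of length $\ell$ contains $\ell^2$ pairs of times. With $L=1+(n-1)^2$, the identities in (9) therefore give, as $p\to0$ with $n$ and $T$ fixed,

$$\begin{aligned}
4T^2\,\mathrm{Var}(\hat{\hat f})&=\big(2r^2+2qL\big)\,p^2+\mathcal O(p^3),\\
4T^2\,\mathrm{Var}(\hat f)&=\big(r^2+2qL+1+(r-1)^2\big)\,p^2+\mathcal O(p^3).
\end{aligned}$$

The difference is $2(r-1)p^2+\mathcal O(p^3)$, which is positive for small $p$ because $r\ge2$. ■
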